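# The p-Centre Problem with Arbitrary Weights—An Exact Algorithm in $2^{O(\sqrt n)}$ Time

Claude

*Autonomous unpublished manuscript*

We solve the planar Euclidean $p$-centre problem with $n$ demand points and arbitrary positive weights in time $(2n/p)^{O(\sqrt p)}$, which is $2^{O(\sqrt n)}$ for every $p\le n$. The algorithm is deterministic, uses polynomial space, and runs on a real RAM with square roots. The best earlier bound is $n^{O(\sqrt p)}$, and the new exponent is of smaller order when $p=n^{1-o(1)}$. The method extends to maximal covering and to the planar $p$-median problem with given sites.

## INTRODUCTION

The $p$-centre problem can be posed as a minimax problem or as a question about disks. Let $A_1,\dots,A_n$ be demand points on the plane with weights $w_i>0$, and let $1\le p\le n$. In the first form we locate $p$ facilities so as to

$$\underset{X_1,\dots,X_p}{\text{minimize}}\ \max_{1\le i\le n}\ \min_{1\le j\le p}\ w_i\|X_j-A_i\|. \tag{1}$$

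In the second form a value $F_0$ is given, and $D_i$ is the closed disk with centre $A_i$ and radius $F_0/w_i$. The optimum of (1) is at most $F_0$ exactly when $p$ points can *pierce* the disks, that is, can be placed so that every disk contains one of them.

Drezner<sup>1</sup> proved that (1) is polynomial for fixed $p$, with the bound $O(n^{2p+1}\log n)$. For equal weights, Hwang, Lee and Chang<sup>2</sup> and Agarwal and Procopiuc<sup>3</sup> obtained $n^{O(\sqrt p)}$. The method of Marx and Pilipczuk<sup>4</sup> gives this bound for arbitrary weights, and it is still the bound quoted for disks in recent work on exact piercing.<sup>5</sup> In terms of $n$ alone it is $2^{O(\sqrt n\log n)}$. Under the Exponential Time Hypothesis (ETH), neither $f(p)\,n^{o(\sqrt p)}$ time<sup>6</sup> nor $2^{o(\sqrt n)}$ time<sup>7</sup> is possible, even for equal weights.

We close this logarithmic gap by solving (1) in time $(2n/p)^{O(\sqrt p)}$. Arithmetic operations, comparisons and square roots are counted at unit cost. All implied constants are absolute.

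As in earlier algorithms,<sup>4,8</sup> we guess a separator of the Delaunay triangulation of the unknown solution. Naming each of its $O(\sqrt p)$ vertices takes $O(\log n)$ bits. Such a logarithm has been removed for several problems on geometric intersection graphs by means of separators made of cliques,<sup>9</sup> but there the graph to be separated is known. Here it is unknown, and the area arguments available for equal disks do not apply.

Instead we prove two structural theorems. The first gives a short list that contains most facilities of an optimal solution. The second gives, for any point set in general position, one graph of small degree that contains the Delaunay edges of *every* subset, except those at a few vertices. Together they allow a separator to be traced with $O(\log(2n/p))$ bits per step on average.

## CANDIDATE LOCATIONS

Disks are closed unless stated otherwise. A finite set is in *general position* if no three points are collinear, no four are cocircular, and no point is equidistant from two others. For such a set $S$, the Delaunay graph $\mathrm{Del}(S)$ joins $u$ and $v$ when some disk meets $S$ exactly in $\{u,v\}$. We use the following standard facts.

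*Property 1:* $\mathrm{Del}(S)$ triangulates the convex hull of $S$, and the circumdisk of each triangle contains no further point of $S$. A pair is an edge if and only if it lies on a circle with no point of $S$ inside.

*Property 2:* An edge $uv$ of $\mathrm{Del}(S)$ is an edge of $\mathrm{Del}(S')$ whenever $\{u,v\}\subseteq S'\subseteq S$.

*Property 3:* The points of $S$ in any disk induce a connected subgraph of $\mathrm{Del}(S)$.

A *frame* is a set of three additional points whose triangle encloses the points under discussion. It is chosen outside all disks under discussion and so as to preserve general position.

**Lemma 1:**

If a disk $B$ contains $u,v$ but neither $x$ nor $y$, and a disk $D$ contains $x,y$ but neither $u$ nor $v$, then the segments $uv$ and $xy$ are disjoint.

*Proof:*

The power of a point with respect to $D$, minus its power with respect to $B$, is an affine function. It is positive at $u,v$ and negative at $x,y$. □

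**Definition 1: candidate**

Consider a family of at most $n$ disks. For each $i\le j$ with $D_i\cap D_j\ne\emptyset$, the lowest point of $D_i\cap D_j$ is a *candidate*. It is a *child* of its *parents* $D_i$ and $D_j$. Different index pairs are regarded as different candidates. A set of candidates is *irredundant* if no parent of one member contains another member.

**Lemma 2:**

Every subfamily of the disks has a minimum piercing set that is an irredundant set of candidates.

*Proof:*

By compactness, some minimum piercing set $S$ has the least sum of ordinates. Let $s\in S$, and consider the disks of the subfamily pierced by $s$ alone. There is at least one, and $s$ is the lowest point of their intersection, since otherwise $s$ could be lowered. Apply Helly's theorem to these disks and the open half-plane below $s$. It shows that $s$ is already the lowest common point of one or two of them. Take these as its parents. □

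We may put the candidates in general position without changing which disks contain them. Choose $\eta>0$ smaller than a third of every positive distance from a candidate to a disk. Increase all radii by $\eta$, and move each candidate by less than $\eta$. Each point in turn has to avoid polynomially many lines and circles, so it suffices to try polynomially many points of a short parabolic arc. Frames are constructed in the same way. Facilities are always reported at their original positions.

Both structural theorems use a covering by nearest-neighbour disks, selected as in Besicovitch's covering theorem. We call these disks *balls*. Two balls are *close* if the distance between them is at most four times the smaller radius. In particular, a ball is close to itself.

**Lemma 3:**

Let $Y$ be in general position, with point masses in $(0,1]$ of total $W$. Let $2\le\kappa\le W$ be an integer. Then $Y$ can be covered by $N\le5W/\kappa$ balls, each of mass less than $\kappa+1$, with the following properties.

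(i) Each ball is close to $O(1)$ balls at least as large.

(ii) There is a random selection of balls, no two of them close, that includes any two given balls which are not close with probability at least $\gamma$. Here $\gamma>0$ is an absolute constant.

(iii) Fix a ball $Q(y)\ni y$ for each $y\in Y$. For every $S\subseteq Y$, the edges $uv$ of $\mathrm{Del}(S)$ yield only $O(N)$ different pairs $(Q(u),Q(v))$.

*Proof:*

Around each point take the smallest disk of mass at least $\kappa$. By general position its mass is less than $\kappa+1$. Scan these disks from largest to smallest, and keep a disk if its centre is not yet covered. No kept ball contains the centre of another. The centres of two kept balls therefore subtend more than $\pi/3$ at any common point, so no point of the plane lies in more than five balls. Hence $N\kappa\le5W$.

Let a ball have radius $r$. Any close ball at least as large contains a disk of radius $r$ lying within distance $7r$ of the first ball's centre. Comparing areas gives at most $5\cdot49$ such balls, which proves (i).

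For (ii), order the balls by increasing radius and mark them independently with probability $1/2$. Select a marked ball if no later ball close to it is marked. The probability bound follows from (i).

For (iii), there are $O(N)$ close pairs by (i). Given a selection as in (ii), let $S'$ consist of the points of $S$ in selected balls. By Property 3 we can contract the points of each selected ball in $\mathrm{Del}(S')$, obtaining a planar graph. By Property 2, every pair in question that consists of two selected balls is an edge of this graph. Taking expectations, at most $3N/\gamma$ of the unordered pairs are not close. □

## SHORT LISTS

We build the lists by repeatedly extracting large irredundant sets or large matchings. The next two theorems bound the number of rounds. The analogous connection between matching covers and disjoint induced matchings in general graphs is due to Goel, Kapralov and Khanna.<sup>10</sup>

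### Disjoint irredundant sets

**Theorem 1:**

If $M_1,\dots,M_K$ are pairwise disjoint irredundant sets of $m$ candidates each, then $K=O((n/m)^{16})$.

*Proof:*

A disk has at most one child in each $M_i$, so $m\le n$. Put $\kappa=\lceil c(n/m)^2\rceil$, where $c$ is a sufficiently large constant. If $\kappa>m$, then $K\le n^2\le(\kappa n/m)^2$ and we are done. Assume $\kappa\le m$.

*Reference points.* As long as the members of some $M_i$ have at least $m/8$ unclassified parents, form a new class from these disks. For each such disk $D$, call its child in $M_i$ the *reference point* $x(D)$. This produces at most $8n/m$ classes. A disk contains no reference point of its class other than its own. Finally, set aside the members of each $M_i$ that still have an unclassified parent. There are fewer than $m/8$ of them in each set.

On $Y=\bigcup M_i$, give mass $1$ to reference points and mass $1/K$ to all other points. Then $m\le W\le2n$, and Lemma 3 provides $N\le10m^2/(cn)$ balls.

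*Groups.* Fix $i$ and a class. Consider the disks $D$ of the class that have a child $s(D)$ in $M_i$, and let $T$ be the set of all their points $x(D)$ and $s(D)$. Irredundance gives
$$D\cap T=\{x(D),s(D)\}.$$
So these two points coincide or form an edge of $\mathrm{Del}(T)$. Group the disks by the pair $(Q(x(D)),Q(s(D)))$. By Lemma 3(iii) there are $O(N)$ groups. If a group has fewer than three different children in $M_i$, set those children aside. Over all classes this affects $O(Nn/m)\le m/8$ further members of $M_i$.

*Attachments.* Say that a ball *splits* a triple of disks if, for each of the three, it contains a point lying in that disk and in neither of the other two.

Three disjoint balls $Q_1,Q_2,Q_3$ cannot split the same triple $D_1,D_2,D_3$. Otherwise, for all $a,b$ there is a point $z_{ab}$ in $Q_a\cap D_b$ and in none of the other four disks. Join the centre of each $Q_a$ to the centre of each $D_b$. For $a\ne a'$ and $b\ne b'$, the bisector of $z_{ab}$ and $z_{a'b'}$ strictly separates the corresponding segments. After a small perturbation of the centres we have a plane drawing of $K_{3,3}$, which is impossible.

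By Lemma 3(i), any sufficiently large constant number of balls includes three disjoint ones. Thus each triple is split by $O(1)$ balls.

Call a disk *attached* to $Q$ if it belongs to a triple of classified disks that is split by $Q$ and whose reference points lie in a common ball. A ball contains at most $\kappa$ reference points, each serving at most two disks. Hence there are $O(N\kappa^3)$ attachments altogether. If $s\in Y$ was not set aside, each parent of $s$ is attached to $Q(s)$, because its group contains disks with two other children.

*Counting.* Only $O(N/\kappa)$ balls have more than $\kappa^4$ attached disks. Each ball holds fewer than $(\kappa+1)K$ points, so these balls hold $O(NK)\le Km/4$ points in all. At least $Km/2$ candidates therefore have all their parents attached to one of the other balls. A candidate is determined by its parents, so $Km/2\le N\kappa^8$. Since $N\le m$, the theorem follows. □

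### Disjoint Delaunay matchings

**Definition 2: Delaunay matching**

A *Delaunay matching* is a set of disjoint pairs of points, each of which is an edge in the Delaunay graph of all their endpoints.

**Theorem 2:**

Let $Y$ be in general position. If $M_1,\dots,M_K$ are Delaunay matchings in $Y$ with $m$ edges each, and no edge occurs twice, then $K=O((|Y|/m)^{22})$.

*Proof:*

Put $\kappa=\lceil c|Y|/m\rceil$, where $c$ is a sufficiently large constant. If $\kappa>|Y|$, then $K\le\kappa^2$. Otherwise apply Lemma 3 with unit masses. We get $N\le5m/c$ balls with at most $\kappa$ points each.

Only $O(N\kappa^2)$ edges $uv$ have $Q(u)$ close to $Q(v)$. Unless $K=O(\kappa^2)$, these are at most half of the $Km$ edges. By Lemma 3(ii), we can then fix a selection in which at least $\gamma Km/2$ edges join two different selected balls. Delete all other edges and balls.

Choose a frame outside the balls and outside disks witnessing the matching edges. Regard each frame point as a ball of its own. Let $S_i$ consist of the frame and the ends of the remaining edges of $M_i$. These edges belong to $\mathrm{Del}(S_i)$. Write each as $uv$ with $v$ in the smaller ball, breaking ties by a fixed order of the balls.

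*Mixed triangles.* A triangle of $\mathrm{Del}(S_i)$ is *mixed* if its corners lie in three different balls. Place a new vertex in each of the $t$ mixed triangles, join it to the corners, and contract each ball. The new edges form a simple bipartite planar graph, so $3t\le2(t+N+3)$ and $t=O(N)$. Call a matching edge $uv$ *regular* if $u$ is on no mixed triangle. All but $O(N)$ remaining edges of $M_i$ are regular.

*Probes.* A *probe* is a point $u\in Y$ together with a unit vector $\theta$. To apply it in a set $S_i\ni u$, grow the disk with centre $u+\rho\theta$ and radius $\rho$ until it first *hits* another point of $S_i$.

Write $\hat z=(z-u)/\|z-u\|^2$. The disk contains $z$ exactly when $\langle\hat z,\theta\rangle\ge1/(2\rho)$, so the points hit are those maximizing $\langle\hat z,\theta\rangle$. The convex hull $H$ of the points $\hat z$, for $z\in S_i\setminus\{u\}$, has the origin in its interior. Its vertices correspond, in cyclic order, to the Delaunay neighbours of $u$. By general position no other $\hat z$ is on its boundary.

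Call a probe *local* if $\theta$ is vertical, or is perpendicular to $\hat z-\hat z'$ for two other points $z,z'$ of $Y$ in the ball of $u$. This notion does not depend on $i$, and each ball has $O(\kappa^3)$ local probes.

Let $uv$ be a regular edge of $M_i$, with $u\in Q$ and $v\in Q'$. Consider the maximal run of consecutive neighbours of $u$ that contains $v$ and has no point in $Q$. Since $u$ is on no mixed triangle, the run lies in $Q'$. We claim that some local probe at $u$ hits only points of this run.

If $u$ has at least two neighbours in $Q$, the run is delimited by two different such neighbours $z,z'$. Its images are exactly the vertices of $H$ strictly on one side of the line $\hat z\hat z'$, and we take the normal pointing to that side. If $u$ has at most one neighbour in $Q$, the run includes all its other neighbours, and one of the two vertical probes will do.

Let $h(u)\in Q'$ be a point hit by this probe. Either $h(u)=v$, or the run has at least two points. In the latter case $u$ and $h(u)$ form a Delaunay triangle with another point of $Q'$.

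*Repeated hits.* For fixed $i,Q,Q'$, a point $y\in Q'$ equals $h(u)$ for at most five points $u\in Q$. To see this, let $r$ be the radius of $Q'$ and perform the above inversion about $y$. Images of points of $Q'$ have norm at least $1/(2r)$. The two balls are not close, so images of points of $Q$ have norm less than $1/(4r)$.

If two neighbours of $y$ in $Q'$ subtend an angle of at most $2\pi/3$, the segment between their images stays at distance at least $1/(4r)$ from the origin. The image of a point of $Q$ in that angle is then not a hull vertex. Thus the neighbours of $y$ in $Q$ occupy at most two of the angular gaps between its neighbours in $Q'$. It follows that at most four triangles at $y$ have one further corner in $Q$ and the other in $Q'$. The point matched to $y$ accounts for the fifth possibility.

*Rich pairs.* Call $(Q,Q')$ *rich* if at least 21 regular edges of a single $M_i$ lead from $Q$ to $Q'$. By contraction and planarity, each $M_i$ joins at most $3N$ pairs of balls. So all but $O(NK)\le\gamma Km/4$ of the remaining edges join rich pairs. A pair of balls carries at most $\kappa^2$ edges, and the number $E$ of rich pairs therefore satisfies
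$$E\ge\frac{\gamma Km}{4\kappa^2}. \tag{2}$$

For each rich pair fix one index $i$ that makes it rich. By the bound on repeated hits, we can also fix a list of five local probes at points of $S_i\cap Q$ that hit only points of $Q'$ in $S_i$, with five different points $h(u)$. There are $L=O(N\kappa^{15})$ possible lists. Call two rich pairs with the same list a *collision*. By convexity there are at least $E(E/L-1)/2$ collisions.

*Collisions.* Let $(Q,Q')$ and $(Q,Q'')$ collide, with indices $i$ and $j$. For each of the five probes, the disks at which it stops in $S_i$ and in $S_j$ are nested. After exchanging names if necessary, the disk for $j$ lies in the disk for $i$ for three of the probes. The interiors of these three smaller disks miss $S_i\cup S_j$. We obtain a set $T$ of three points of $S_j\cap Q''$, each adjacent to a point of $Q$ in $\mathrm{Del}(S_i\cup T)$.

The triple $(i,T,Q)$ determines the collision. Indeed, $T$ determines $Q''$, the pair $(Q,Q'')$ determines the list, and applying the list in $S_i$ determines $Q'$. Moreover, for fixed $i$ and $T$ there are at most two choices of $Q$. Three choices would, by Property 3, give a $K_{3,3}$ minor of $\mathrm{Del}(S_i\cup T)$.

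There are thus at most $2KN\kappa^3$ collisions. Hence $E^2\le LE+4LKN\kappa^3$, which gives
$$E=O\big(N\kappa^{15}+N\kappa^9\sqrt K\big).$$
Together with (2) and $N\le m$, this yields $K=O(\kappa^{22})$. □

### Finding the lists

An *item* consists of one or two points of a set $Y$ in general position, together with one or two disks, each containing all of those points. Two items are *compatible* if no disk of either contains a point of the other. The next lemma adapts the sampling and separator technique of Adamaszek, Har-Peled and Wiese.<sup>11</sup>

**Lemma 4:**

Suppose $|Y|$ and the number of items are at most $t$, where $t\ge2$, and let $m\ge1$. In time $t^{O(m^{1/3})}$ and polynomial space we can either find $m$ pairwise compatible items or establish that there are no $2m$ such items.

*Proof:*

We may assume $2m\le t$. Add a frame. We describe a recursive search with a parameter $f$, initially $2m$. If $f$ is at most a large constant $f_0$, find a largest compatible set of at most $f$ items by enumeration.

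Otherwise try every simple polygon with $O(f^{1/3})$ vertices among the points. For each side, also try every circumdisk of its ends and a third point. Discard the items that have a point in one of the chosen circumdisks, or a disk containing a vertex of the polygon. By Lemma 1, the points of each remaining item lie on one side of the polygon, and items on opposite sides are compatible. Search the two sides recursively with all parameters up to $2f/3$, and return the largest union found. The output is always compatible, and the time is $t^{O(f^{1/3})}$.

Suppose that a compatible set $\mathcal F$ of $f>f_0$ items exists. By the $\varepsilon$-net theorem,<sup>12</sup> some $O(\sqrt f\log f)$ of its points meet every open disk containing more than $\sqrt f$ of its points. Form the Delaunay triangulation of this sample and the frame. Each circumdisk contains at most $\sqrt f+3$ points of $\mathcal F$. Assign each item of $\mathcal F$ to a triangle containing one of its points, and weight each triangle by the number of items assigned to it.

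Miller's theorem<sup>13</sup> applies to a plane triangulation on $k$ vertices in which no face has more than $2/3$ of the total weight. It gives a simple cycle of $O(\sqrt k)$ vertices with at most $2/3$ of the weight on either side. Here the cycle has $O(f^{1/3})$ vertices. For each side of it, choose the circumdisk of an incident triangle.

If a disk of an item of $\mathcal F$ contains a vertex of the cycle, that vertex is one of the item's own points, and so the item has a point in a chosen circumdisk. Thus only $O(f^{5/6})$ items of $\mathcal F$ are discarded, and at most $2f/3$ remain on either side.

Follow these choices through the recursion, each time using the number of surviving items of $\mathcal F$ as the parameter. Calls with parameters in $((3/2)^kf_0,(3/2)^{k+1}f_0]$ concern disjoint subsets of $\mathcal F$. Together they lose a fraction $O(((3/2)^kf_0)^{-1/6})$ of it. For large $f_0$ the sum over $k\ge0$ is at most $1/2$. □

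**Theorem 3:**

(a) For at most $n$ disks and $1\le m\le n$, we can find in time $n^{O(m^{1/3})}$ a set of $O(m(n/m)^{16})$ candidates that omits fewer than $2m$ members of every irredundant set.

(b) For $Y$ in general position and $m\ge1$, we can find in time $(2+|Y|)^{O(m^{1/3})}$ a graph $G$ on $Y$ of maximum degree $O((|Y|/m)^{22})$ with the following property. Every $S\subseteq Y$ has a set of fewer than $6m$ *exceptional* points that meets all edges of $\mathrm{Del}(S)$ missing from $G$.

Both constructions use polynomial space.

*Proof:*

For (a), let an item be a candidate with its parents. Repeatedly apply Lemma 4 to the unlisted candidates and list the $m$ that it finds. Theorem 1 bounds the number of rounds. At the end, no $2m$ unlisted candidates form an irredundant set.

For (b), let an item be a pair of points with a disk having both on its boundary. As the centre moves along the bisector, the disk cuts out $O(|Y|)$ different subsets of $Y$, and we keep one disk for each. Repeatedly apply Lemma 4 to the items with unlisted pairs. Each round lists a Delaunay matching, so Theorem 2 bounds the number $K$ of rounds.

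At the end, the unlisted edges of any $\mathrm{Del}(S)$ contain no matching of size $2m$. The ends of a maximal matching, fewer than $4m$ points, meet all of them. Fewer than $2m$ points lie on more than $K$ of the $Km$ listed edges. Declare these points exceptional too, and delete their edges to obtain $G$. □

## AN OPTIMAL ALGORITHM

We now decide whether at most $n$ disks can be pierced by $p$ points. Put $\lambda=2n/p\ge2$ and $J=\lfloor\log_2p\rfloor+1$, and add a frame to the candidates.

For $1\le j<J$ let $m_j=\lfloor p/2^j\rfloor$. Theorem 3(a) with $m=m_j$ gives a set $C_j$, and Theorem 3(b) with the same $m$ gives a graph $G_j$ on $C_j$. Let $G_J$ be the complete graph on the candidates and the frame. Since $n/m_j\le2^j\lambda$ and $n\le2^J\lambda$, every $G_j$ has maximum degree $\lambda^{O(j)}$.

**Definition 3: barrier**

The *cost* of a pair of points is the least $j$ for which it is an edge of $G_j$. A *barrier* is a non-empty set of triangles, with corners among the candidates and the frame, whose sides form a connected graph. Its cost is the sum, over its triangles, of the costs of their sides.

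### Finding a barrier

**Lemma 5:**

The barriers of cost at most $t$ can be enumerated, possibly with repetitions, in time $n^{O(1)}\lambda^{O(t)}$ and polynomial space.

*Proof:*

Walk around a spanning tree of the graph of sides. Go once around each triangle on first reaching one of its corners, and mark the start of this detour. The marked walk determines the barrier and has cost at most $3t$. There are $O(n^2)$ starting points, and $2^{O(t)}$ choices of the marks and of the costs of the steps. A step of cost $j$ has $\lambda^{O(j)}$ possible destinations. □

For the next lemma we use the random great circle of Miller, Teng, Thurston and Vavasis.<sup>14</sup> Separators with vertex costs were studied by Djidjev.<sup>15</sup> Here we must also pay for the triangles alongside the separator.

**Lemma 6:**

Let $S$ be irredundant with $2\le|S|\le p$, and let $S^+$ be $S$ together with the frame. Some triangles of $\mathrm{Del}(S^+)$ form a barrier of cost at most $c_0\sqrt p$ whose sides divide the plane into open regions, each containing at most $3(p+3)/4$ points of $S$. Here $c_0$ is an absolute constant.

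*Proof:*

Let $G=\mathrm{Del}(S^+)$. It is a maximal planar graph on $q=|S|+3\ge5$ vertices.

*Levels.* For $j<J$, let $R_j$ consist of the frame, the points of $S\setminus C_j$, and the exceptional points of $S\cap C_j$ for $G_j$. Then $|R_j|\le8m_j+3\le11p/2^j$. By Property 2, every edge of $G$ with no end in $R_j$ belongs to $G_j$.

Let $\ell(v)=1+\max\{j:v\in R_j\}$, with $\ell(v)=1$ if there is no such $j$. An edge $uv$ of $G$ then costs at most $\max(\ell(u),\ell(v))$, and
$$\sum_v\ell(v)^4\le q+\sum_{j\ge1}(j+1)^4\,\frac{11p}{2^j}=O(p). \tag{3}$$

*Separation.* By Koebe's theorem, $G$ is the contact graph of caps with disjoint interiors on the unit sphere, and each gap is bounded by three mutually tangent caps. After a Möbius transformation, no open hemisphere contains more than $3q/4$ of the caps.<sup>14</sup>

Let $U$ be the set of vertices whose caps meet a uniformly random great circle. The caps of each component of $G-U$ lie in an open hemisphere, so each component has at most $3q/4$ vertices. Since $G$ is 3-connected and $q\ge5$, it follows that $|U|\ge2$. Consecutive caps along the circle touch or bound a common gap, so $G[U]$ is connected.

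Let $Z$ consist of the triangles of $G$ with at least two corners in $U$. It is a barrier, and its sides include every edge of $G[U]$.

Two vertices lying in one face of $G[U]$ belong to one component of $G-U$. To see this, join them by an arc in that face that avoids other vertices. Each edge crossed has an end outside $U$. Successive such ends, together with the first and last vertex, share faces of $G$ and so are equal or adjacent. This proves the bound on the regions.

*Cost.* Let $r_v$ be the angular radius of the cap of $v$. Comparing areas gives $\sum r_v^2=O(1)$. Both ends of an edge $e=uv$ lie in $U$ with probability at most $r_e=\min(r_u,r_v)$. The expected cost of $Z$ is therefore
$$O\Big(\sum_v\ell(v)\sigma(v)\Big),$$
where $\sigma(v)$ is the sum of $r_e$ over the edges of the faces at $v$.

A neighbour of $v$ with radius at least $\rho$ contains a cap of radius $\rho$ tangent to the cap of $v$. These smaller caps lie in a band of area $O(\rho(r_v+\rho))$, so there are $O(1+r_v/\rho)$ of them. Hence, for $k$ above an absolute constant $k_0$, the $k$th largest neighbour has radius $O(r_v/k)$.

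Each neighbour is on three of the edges counted in $\sigma(v)$, and edges at $v$ have $r_e\le r_v$. Writing $d_v$ for the degree of $v$, we get
$$\sigma(v)\le O(r_v\log d_v)+\sum_{e\in E_v}r_e,$$
where $E_v$ consists of the $O(1)$ counted edges that join two of the $k_0$ largest neighbours.

An edge belongs to at most two sets $E_v$. A planar graph has an orientation with out-degrees at most five, so $\sum_er_e^2\le5\sum_vr_v^2=O(1)$. By the Cauchy–Schwarz inequality, the expected cost is
$$O\Big(\Big(\sum_v\ell(v)^2\log^2d_v\Big)^{1/2}+\Big(\sum_v\ell(v)^2\Big)^{1/2}\Big).$$
Now $\ell^2\log^2d\le\ell^4+O(d)$ and $\sum d_v<6q$. By (3) the expectation is $O(\sqrt p)$, so some great circle gives the required barrier. □

### Algorithm for piercing the disks

The input is a non-empty family of disks and a bound $p$. The output is a minimum piercing set if one of size at most $p$ exists, and failure otherwise. Recursive calls use the unperturbed disks and retain the original $n$ as an upper bound on their number.

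*Step 1:* Construct the candidates. If $p<45$, or if one candidate pierces all the disks, solve the problem by enumeration and stop.

*Step 2:* Construct $G_1,\dots,G_J$.

*Step 3:* Perform Steps 4 and 5 afresh for each barrier $Z$ of cost at most $c_0\sqrt p$.

*Step 4:* Open a facility at every corner of $Z$ that is a candidate. Delete the disks containing a corner. Delete the candidates lying in the circumdisk of a triangle of $Z$.

*Step 5:* Join each remaining disk to the remaining candidates in it. For each connected component that includes a disk, apply the algorithm to its disks with the bound $\lfloor4p/5\rfloor$. If all calls succeed, record their facilities together with those of Step 4.

*Step 6:* Return a smallest recorded set if it has at most $p$ points. Otherwise report failure.

**Theorem 4:**

For arbitrary positive weights and $1\le p\le n$, problem (1) can be solved deterministically in time $(2n/p)^{O(\sqrt p)}$ and polynomial space. In particular, it can be solved in time $2^{O(\sqrt n)}$.

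*Proof:*

We prove the piercing algorithm correct by induction on $p$. Step 1 is correct by Lemma 2, and every recorded set pierces all the disks. Suppose that Step 1 does not apply and that $p$ points suffice. Let $S$ be an irredundant minimum piercing set, and consider the barrier of Lemma 6.

By Property 1, every point of $S$ that is not a corner survives Step 4. By Lemma 1, the segment between two remaining candidates in a remaining disk meets no side of the barrier. The candidates of a component therefore lie in a single region. They include at most $3(p+3)/4\le4p/5$ points of $S$, and these points pierce all disks of the component. All recursive calls succeed, and the recorded set has at most $|S|$ points.

Step 2 takes time $n^{O(p^{1/3})}$. This is $\lambda^{O(\sqrt p)}$, because $\log n\le\log p+\log\lambda$. For the same reason, any fixed power of $n$ is $\lambda^{O(\sqrt p)}$. Each barrier leads to at most $n$ calls, so Lemma 5 gives
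$$T(p)\le(2n/p)^{O(\sqrt p)}\,T(\lfloor4p/5\rfloor).$$
The successive bounds satisfy $p_k\le(4/5)^kp$, and hence
$$\log T(p)=O\Big(\sum_k\sqrt{p_k}\,\big(\log(2n/p)+\log(p/p_k)\big)\Big)=O\big(\sqrt p\,\log(2n/p)\big).$$
The recursion has depth $O(\log p)$, and each call uses polynomial space.

As Drezner<sup>1</sup> observed, the optimum of (1) is the weighted 1-centre value of at most three demand points. Bisection on these $O(n^3)$ values needs $O(\log n)$ piercing tests. Finally, $\sqrt x\log(2/x)$ is bounded on $(0,1]$, so $\sqrt p\log(2n/p)=O(\sqrt n)$. □

Compared with $n^{O(\sqrt p)}$, the exponent is smaller by a factor of order $\log n/\log(2n/p)$. This factor is of order $\log n$ when $p$ is proportional to $n$, and the resulting worst-case bound matches the ETH lower bound<sup>7</sup> up to the constant in the exponent. For $p\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$, the two exponents have the same order and we claim no gain. Our constants are large, and the algorithm has not been implemented.

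## A MODIFIED p-CENTRE PROBLEM

In Drezner's modified problem,<sup>1</sup> $F_0$ is given and each demand point has a positive importance. The $p$ facilities are to be placed so that the disks they pierce have the greatest total importance. His bound is $O(n^{2p+1})$, and Voronoi separators<sup>4</sup> give $n^{O(\sqrt p)}$.

**Theorem 5:**

For $1\le p\le n$, the modified problem can be solved in time $(2n/p)^{O(\sqrt p)}$ and polynomial space.

*Proof:*

Let each call return a best placement of at most $k$ facilities for every $k\le p$. Use enumeration if $p<45$, and always try the placements of at most one candidate directly.

For each barrier, credit the importance of the disks deleted in Step 4. Make the calls of Step 5, and distribute the remaining facilities among the components by dynamic programming. No disk is credited twice, so the value credited to a placement never exceeds its true value.

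Apply Lemma 2 to the disks pierced by an optimal placement. This shows that some optimal placement is irredundant. If it has at least two points, the barrier of Lemma 6 leaves at most $4p/5$ of them in each component, so its full value is credited. The recurrence for the time is unchanged. □

When the possible sites are given, Theorem 3(b) alone suffices and more general objectives can be treated. The next theorem includes the planar $p$-median problem with given sites, for which the known bound is $(n+s)^{O(\sqrt p)}$, where $s$ is the number of sites.<sup>16</sup>

**Theorem 6:**

Let $Y$ be a set of $s$ sites on the plane, let $1\le p\le s$, and let $\varphi_1,\dots,\varphi_n$ be non-decreasing functions that can be evaluated in polynomial time. A non-empty set $S\subseteq Y$ of at most $p$ sites minimizing
$$\sum_{i=1}^n\ \min_{y\in S}\ \varphi_i(\|y-A_i\|)$$
can be found in time $(2s/p)^{O(\sqrt p)}n^{O(1)}$ and polynomial space.

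*Proof:*

Tabulate the service costs. Then perturb the sites into general position, preserving all strict inequalities between distances from each demand point. The tabulated costs are still non-decreasing in distance. Choose the frame farther from each demand point than all the sites.

Use the sites as candidates, with $C_j=Y$ and $\lambda=2s/p$. Lemma 5 holds with $s$ in place of $n$. Lemma 6 now holds for every $S\subseteq Y$ with $2\le|S|\le p$, since irredundance was used only to bound $|S\setminus C_j|$.

In the recursion, demand point $i$ carries the cost $t_i$ of its best facility opened so far, initially infinite. Update $t_i$ after opening the corners of a barrier, and delete the sites in its circumdisks. The sites costing less than $t_i$, if there are any, are exactly those in a disk centred at $A_i$ that contains no corner. Join $i$ to the remaining sites of that disk. A demand point joined to no site pays $t_i$.

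The objective is now a sum over the components. For the barrier of an optimal solution, Lemma 1 again confines the sites of each component to one region. Solve the components recursively, each with its own sites and demand points, and combine them as in Theorem 5. Each barrier causes at most $s$ calls, so $n$ enters only through the polynomial work in each call. □
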